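\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb}
\def\i#1{\hbox{\it #1\/}}
\def\ar{\leftarrow}
\def\lrar{\leftrightarrow}
\def\ba{{\bf a}}
\def\bc{{\bf c}}
\def\bt{{\bf t}}
\def\bv{{\bf v}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\B{\mathcal{B}}

\title{\bf Recursive Definitions and Successor State Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask when fluents defined by a recursive logic program can be described by
successor state axioms. Programs are definite and function-free, states are
finite, and an action adds or deletes one atom. The axioms may use arithmetic,
aggregates, and auxiliary fluents whose initial values respect the symmetries
of the initial state. We show that such axioms exist whenever the derivations
of the program do not contain arbitrarily large subgraphs of a certain kind,
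called combs. If every rule has its own static guard, then this condition is
also necessary, it is decidable, and it is equivalent to the existence of
purely first-order axioms for the actions that add atoms. Without guards, the
existence of successor state axioms is undecidable.
\end{abstract}

\section{Introduction}

Reiter's solution to the frame problem \cite{rei91} is based on successor
state axioms, which express the value of a fluent after an action in terms of
the state before it. Answer set programming (ASP) describes change by rules
instead. Lifschitz and Yang \cite{ly13} used their generalization of Fages'
theorem \cite{fag94} to connect the two approaches: they showed that the
completion of an ASP description of moving objects is correct and can be
rewritten using successor state axioms. For which programs do such axioms
exist?

The main obstacle is recursion among the fluents of a single state, which is a
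form of the ramification problem. Lin \cite{lin95} and McIlraith \cite{mci00}
obtain successor state axioms under stratification conditions that exclude such
recursion. Denecker and Ternovska \cite{den07} allow it, but keep inductive
definitions in the resulting theory. Further generalizations of Fages' theorem
\cite{fan22} do not settle the question, because the completed definition of a
recursive fluent has the new value of that fluent on both sides.

Consider, for instance, a network in which every wire has a switch:
\begin{equation}\label{own}
\begin{array}{l}
\i{live}(x)\ar\i{source}(x),\\
\i{live}(y)\ar\i{live}(x)\land\i{wire}(x,y)\land\i{on}(x,y).
\end{array}
\end{equation}
Introduce the auxiliary fluent $\i{path}(x,y)$, which says that $y$ can be
reached from~$x$ by zero or more wires that are switched on. Then \i{live} is
first-order definable, and the effect of switching on the wire $(u,v)$ is
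described by the axiom
$$
\i{path}'(x,y)\lrar\i{path}(x,y)\lor
(\i{path}(x,u)\land\i{wire}(u,v)\land\i{path}(v,y)),
$$
where the prime marks the new value. Switching off can be described too, if
auxiliary fluents are allowed to count walks \cite{hes03}.

Now let one switch $s$ control many wires:
\begin{equation}\label{shared}
\begin{array}{l}
\i{live}(x)\ar\i{source}(x),\\
\i{live}(y)\ar\i{live}(x)\land\i{wire}(x,s,y)\land\i{on}(s).
\end{array}
\end{equation}
Both programs are linear, and completion is correct for both on finite acyclic
networks. But we will see that (\ref{shared}) has no successor state axioms,
whatever arithmetic and aggregates are used, as long as the initial values of
the auxiliary fluents respect the symmetries of the network. On the other
hand, some nonlinear programs that express P-complete problems do have such
axioms. So the dividing line is not given by linearity, by the correctness of
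completion, or by computational complexity.

We describe it in terms of the shape of derivations. A derivation
for~(\ref{own}) is a path, and the atoms affected by actions lie on that path.
In a derivation for~(\ref{shared}) they hang off the path, like the teeth of a
comb. Our main theorem concerns function-free definite programs, finite states,
and actions that add or delete one atom. It says that every program with a
bound on the size of its combs has successor state axioms, in a language with
arithmetic and sums. For programs in which every rule has its own static guard,
as in the two examples, the converse holds under the symmetry requirement
above. For these programs the criterion is decidable, and it also tells us
when the actions that add atoms have purely first-order axioms.

The closest earlier work is on updating database queries without recursion
\cite{dst95,pat97}. Dong, Su and Topor \cite{dst95} give first-order update
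formulas for additions for several classes of programs, including regular
chain programs. Hesse \cite{hes03} handles reachability under additions and
deletions by counting walks; our construction extends his idea from walks to
parts of arbitrary derivations. Reachability even has first-order update
formulas if the graph is initially empty \cite{dat18}, and more queries can be
handled if auxiliary data can name sets of objects \cite{lib97}. Our setting,
with an arbitrary initial state and symmetric initial values, goes back to
Gr\"adel and Siebertz \cite{gra12}. They proved that equality of cardinalities
and tree isomorphism have no first-order update formulas with logically defined
initial values. Zeume and Schwentick \cite{zeu15} proved that reachability has
no quantifier-free update formulas with symmetric initial values. We know of no
earlier necessary and sufficient condition for a comparable class of programs.

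Sections~\ref{sec:rev}--\ref{sec:comb} contain the definitions. The main
theorem is stated in Section~\ref{sec:main} and applied there and in
Section~\ref{sec:larger}. Section~\ref{sec:tw} collects the known results that
we need, and Section~\ref{sec:proof} gives the proofs.

\section{Review: Definite Programs and Actions}\label{sec:rev}

A signature is a finite set of predicate constants, each of which is
{\em static}, {\em basic}, or {\em derived}. Static and basic predicates are
called {\em extensional}. By a {\em program} we mean a finite set of rules
$$p(\bx)\ar A_1\land\dots\land A_l,$$
where $p$ is derived, $\bx$ is a tuple of distinct variables, and each $A_i$ is
a predicate constant applied to variables. Thus rules contain no negation,
equality, or function symbols. Throughout the paper, $k$ is a positive upper
bound on the arities of the predicates and on the number of variables in a rule
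of the program under consideration.

A {\em state} consists of a finite nonempty set of {\em objects} and an
interpretation of the extensional predicates on that set. If the derived
predicates are treated as intensional, then a state has a unique expansion to
a stable model of the program, namely the least model. A derived atom is
{\em true} in the state if it is true in that model. The {\em stage} of a true
derived atom is the number of the round in which bottom-up evaluation first
produces it. True extensional atoms have stage~0.

For every basic predicate $b$ there are two {\em action symbols}, $\i{add}_b$
and $\i{del}_b$. The action $\i{add}_b(\ba)$ makes the atom $b(\ba)$ true, and
$\i{del}_b(\ba)$ makes it false. All other extensional atoms keep their values.
In an ASP description of the domain, basic predicates would be governed by
effect and inertia rules, and the rules of the program would be repeated for
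every time step.

\section{Successor State Axioms}\label{sec:ssa}

The language of our axioms is deliberately rich, so that the negative part of
the main theorem will not depend on the choice of operations. It has variables
$x,y,\dots$ for objects and variables $\nu,\nu_1,\dots$ for integers. An
{\em auxiliary fluent} is an integer-valued function symbol with a fixed number
of object arguments and a fixed number of integer arguments. Predicates are
viewed as functions with the values 0 and~1. {\em Terms} denote integers and
are formed as follows:
\begin{itemize}
\item integer variables are terms, and so is the truth value $[x=y]$;
\item $f(\bx,\bt)$ is a term if $f$ is a predicate or an auxiliary fluent,
$\bx$ is a tuple of object variables, and $\bt$ is a tuple of terms;
\item $\phi(t_1,\dots,t_l)$ is a term for any terms $t_1,\dots,t_l$ and any
function $\phi:\mathbb Z^l\to\mathbb Z$;
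\item $\sum_x t$, the sum of a term $t$ over all objects, is a term;
\item $\Phi_\nu\,t$ is a term for any term $t$ and any
$\Phi:\mathbb Z^{\mathbb Z}\to\mathbb Z$; it denotes the result of applying
$\Phi$ to $t$ as a function of~$\nu$.
\end{itemize}
Connectives, quantifiers of both sorts, and finite sums and products can be
expressed in this way. So can any aggregate of the multiset of values of~$t$,
in the form $\Phi_\nu\sum_x[t=\nu]$. The {\em depth} of a term is the nesting
depth of sums over objects in it.

A {\em system of successor state axioms} for a program~$\Pi$ consists of
\begin{itemize}
\item finitely many auxiliary fluents;
\item for every state, {\em initial values} of these fluents that are invariant
under the automorphisms of that state;
\item for every action symbol $\alpha$ and every derived predicate or auxiliary
fluent~$f$, an equation
$$f'(\bx,\nu_1,\dots,\nu_l)=t_{f,\alpha}(\bx,\by,\nu_1,\dots,\nu_l),$$
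whose right-hand side is a term. It gives the value of~$f$ after the action
$\alpha(\by)$ in terms of the values before that action.
\end{itemize}
The system is required to be correct, in the following sense. Start with any
state, its true derived atoms, and the initial values of the auxiliary fluents,
and apply the equations along any finite sequence of actions. Then the values
obtained for the derived predicates are their truth values in the resulting
state.

A system {\em for additions} is defined in the same way, with the action
symbols $\i{add}_b$ only. A system is {\em first-order} if its auxiliary fluents
are predicates on objects and its right-hand sides are first-order formulas
without integers.

The invariance requirement holds whenever the initial values are defined in
terms of the state, for instance by second-order formulas or by a stratified
program with aggregates. Without it, every program would have a system of
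successor state axioms for a trivial reason. An auxiliary fluent could number
the objects, a sum could then encode the whole state by one integer, and a
function~$\phi$ could evaluate the program.

\section{Derivations and Combs}\label{sec:comb}

An {\em instance} of a rule is obtained from it by substituting variables for
variables. A {\em derivation} is a finite rooted tree whose nodes are instances
of rules, such that
\begin{itemize}
\item the head of the root has pairwise distinct arguments, and the head of
every other node occurs in the body of its parent;
\item at every node, the variables of the rule that are not in its head are
replaced by pairwise distinct variables that occur neither in the head of this
node nor outside its subtree; we say that these are {\em introduced} at the
node;
\item different nodes have different heads, and every derived atom in a body is
the head of some node;
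\item the graph with edges from the head of each node to the atoms in its body
is acyclic.
\end{itemize}
Thus an atom that is needed several times is derived only once. The head of
the root is the {\em goal} of the derivation. A variable that occurs at a node
is either introduced there or occurs in its head. It follows that the nodes
containing any given variable form a connected subtree.

\begin{proposition}\label{prop:der}
A derived atom $p(\ba)$ is true in a state iff there are a derivation~$D$ with
a goal $p(\bx)$ and an assignment $h$ of objects to its variables such that
$h(\bx)=\ba$ and $h$ makes all extensional atoms of~$D$ true.
\end{proposition}

\noindent{\bf Proof.} If $D$ and $h$ exist, then $h$ makes all heads true, by
induction along the acyclic graph in the definition. Conversely, we build $D$
and $h$ together, starting from the goal. As long as the goal or a derived body
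atom~$A$ is not the head of a node, take a rule application that derives $h(A)$
from atoms of smaller stage. Add the corresponding instance with head~$A$ and
fresh introduced variables, as the root or as a child of a node whose body
contains~$A$, and extend~$h$ accordingly. Stages decrease from heads to bodies,
so the process terminates and creates no cycles. \qed

\medskip
The {\em graph} of a derivation~$D$ has the variables of~$D$ as its vertices.
Two of them are adjacent if they occur together in an extensional atom of~$D$.

Let $\B$ be a set of basic atoms of~$D$, and let $X$ be the set of their
variables. A {\em comb} in~$D$, relative to~$\B$, consists of
\begin{itemize}
\item a path in the graph of $D$ that is disjoint from~$X$, called the
{\em spine}, and
\item pairwise disjoint paths, called {\em teeth}, each of which has its first
vertex, and no other, on the spine, and its last vertex, and no other, in~$X$.
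\end{itemize}
The last vertex of a tooth is its {\em tip}. The vertices of the comb other
than the tips form its {\em core}, which is connected and disjoint from~$X$.

A program is {\em comb-bounded} if there exists~$n$ such that none of its
derivations contains a comb with $n$ teeth, relative to any~$\B$. For instance,
a program with an acyclic predicate dependency graph, that is, a tight program,
is comb-bounded, because its derivations are bounded in size.

\section{Main Theorem}\label{sec:main}

A program is {\em privately guarded} if the body of each rule contains a static
atom, the {\em guard}, that includes all variables of the rule and whose
predicate occurs nowhere else in the program. One can think of such a rule as
describing a type of component, and of its guard as listing the components of
that type. Programs~(\ref{own}) and~(\ref{shared}), with \i{on} basic and
\i{source}, \i{wire} static, are privately guarded.

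\medskip\noindent{\bf Main Theorem.}
{\em Every comb-bounded program has a system of successor state axioms. For a
privately guarded program~$\Pi$, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $\Pi$ is comb-bounded;
\item[(b)] $\Pi$ has a system of successor state axioms;
\item[(c)] $\Pi$ has a first-order system of successor state axioms for
additions;
\item[(d)] $\Pi$ has a system of successor state axioms for additions.
\end{enumerate}
It is decidable whether a privately guarded program satisfies these
conditions.}

\medskip
The axioms constructed for the first assertion use only a modest part of the
language: computable functions, sums over objects, and finite sums, finite
products and existential quantifiers over integers.

\medskip\noindent{\bf Example 1.} The graph of any derivation of~(\ref{own}) is
a path, and a comb contained in a path has at most two teeth. The same is true
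for every {\em chain program}, that is, a program with rules of the form
$$p(x_0,x_l)\ar p_1(x_0,x_1)\land\dots\land p_l(x_{l-1},x_l)\qquad(l\ge1).$$
Hence all chain programs have successor state axioms, although some of them
express P-complete problems \cite{ull88}.

\medskip\noindent{\bf Example 2.} Program~(\ref{shared}) has derivations with
the extensional atoms
$$\i{source}(x_0),\quad\i{wire}(x_{i-1},s_i,x_i),\quad\i{on}(s_i)
\qquad(1\le i\le n).$$
The path $x_1,\dots,x_n$ and the edges $x_is_i$ form a comb with $n$ teeth. So
this program has no system of successor state axioms.

\medskip\noindent{\bf Example 3.} Circuits built from conjunction gates are
described by the program
$$
\begin{array}{l}
\i{live}(x)\ar\i{input}(x)\land\i{on}(x),\\
\i{live}(z)\ar\i{gate}(x,y,z)\land\i{live}(x)\land\i{live}(y),
\end{array}
$$
with the basic predicate \i{on}. A derivation with the atoms
$\i{gate}(z_{i-1},y_i,z_i)$ and $\i{on}(y_i)$ has a comb with the teeth
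$z_iy_i$. This program has no system of successor state axioms either.

\medskip
The necessity of (a) depends on the guards being private. If we add
to~(\ref{shared}) the rule $\i{live}(y)\ar\i{live}(x)\land\i{wire}(x,s,y)$, then
the combs remain, but actions no longer affect \i{live}. In fact, no decidable
criterion covers all programs:

\begin{proposition}\label{prop:und}
It is undecidable whether an arbitrary program has a system of successor state
axioms.
\end{proposition}

\section{A Larger Example}\label{sec:larger}

The following program describes where a load can be delivered. The derived
atom $\i{carry}(v,x)$ says that the load can be brought to place~$x$ on
vehicle~$v$. The static predicates \i{depot}, \i{road} and \i{transfer} tell us
where the load can be picked up, which roads suit which vehicles, and where it
can be moved from one vehicle to another. The basic predicates are \i{open}
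and \i{running}. The rules are
\begin{enumerate}
\item[(i)] $\i{carry}(v,x)\ar\i{depot}(v,x)$,
\item[(ii)] $\i{carry}(v,y)\ar\i{carry}(v,x)\land\i{road}(v,x,y)\land
\i{open}(x,y)\land\i{running}(v)$,
\item[(iii)] $\i{carry}(w,x)\ar\i{carry}(v,x)\land\i{transfer}(v,w,x)$.
\end{enumerate}

\begin{proposition}
Program {\rm(i)--(ii)} has a system of successor state axioms. Program
{\rm(i)--(iii)} has none, even if one of its two basic predicates is made
static. It does have one if $\i{open}(x,y)\land\i{running}(v)$ is replaced by a
single basic atom $\i{permit}(v,x,y)$.
\end{proposition}

\noindent{\bf Proof.} All these programs are privately guarded. The graph of a
derivation of (i)--(ii) becomes a path when the vehicle variable is removed.
Removing a vertex from a comb destroys at most one tooth and leaves at most two
combs, so there are at most five teeth.

For (i)--(iii), consider a derivation in which the vehicle is changed after
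every road. It contains the atoms $\i{road}(v_i,x_{i-1},x_i)$ and
$\i{transfer}(v_i,v_{i+1},x_i)$, so that its graph includes the paths
$x_1,\dots,x_n$ and $v_1,\dots,v_n$ and the edges $x_iv_i$. The first path is
the spine of a comb with $n$ teeth relative to the atoms $\i{running}(v_i)$.
The second is the spine of such a comb relative to the atoms
$\i{open}(x_{i-1},x_i)$.

For the last program, the nodes of a derivation form a path, and every basic
atom includes all variables of its node. Mark the nodes that contain members
of~$\B$. The core of a comb is connected, so its variables occur within one
interval of unmarked nodes. Every tip occurs both in that interval and in a
marked node, and hence in a marked node adjacent to the interval. There are at
most two such nodes, and so at most six tips. \qed

\section{Review: Treewidth}\label{sec:tw}

A finite set of atoms can be viewed as a hypergraph, with variables as vertices
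and atoms as labeled hyperedges. A graph or hypergraph has {\em treewidth less
than~$k$} if sets of at most~$k$ vertices can be attached to the nodes of a tree
so that every edge is contained in one of the sets, and the sets containing any
given vertex form a nonempty connected subtree. The graph of a derivation, and
any set of its atoms, have treewidth less than~$k$.

Besides Menger's theorem, we use three known results. The first is a special
case of the uniform quasi-wideness of nowhere dense classes \cite{nes10}.

\medskip\noindent{\bf Fact 1.} {\em For every $k$ there is a number $k'$ with
the following property. For every~$l$ there is~$l'$ such that, for any set~$Z$
of at least $l'$ vertices in a graph~$G$ of treewidth less than~$k$, there are a
set~$K$ of at most~$k'$ vertices and $l$ members of $Z\setminus K$ whose
pairwise distances in $G-K$ exceed~$4$.}

\medskip
In the other two, {\em monadic second-order} formulas may quantify over sets of
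vertices and over sets of hyperedges. Fact~2 is Courcelle's recognizability
theorem \cite{cou90}, and Fact~3 follows from the semilinearity theorem in
\cite[Chapter~7]{cou12}.

\medskip\noindent{\bf Fact 2.} {\em Fix a monadic second-order sentence and a
number~$l$. Call two hypergraphs with $l$ distinguished vertices equivalent if
gluing them along these vertices to any third such hypergraph gives results
that agree on the sentence. There are finitely many equivalence classes.}

\medskip\noindent{\bf Fact 3.} {\em Given $k$ and a monadic second-order formula
$F(Z)$, one can decide whether the sets~$Z$ that satisfy~$F$ in finite
hypergraphs of treewidth less than~$k$ are bounded in size.}

\section{Proofs}\label{sec:proof}

Section~\ref{sec:suff} proves the first assertion of the main theorem, and
thus that (a) implies~(b). Section~\ref{sec:fo} shows that (a) implies~(c).
Each of (b), (c) obviously implies~(d), and Section~\ref{sec:nec} shows that
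(d) implies~(a). Decidability and Proposition~\ref{prop:und} are treated in
Section~\ref{sec:dec}.

For a set $C$ of variables of a derivation, $\partial C$ is the set of
variables outside~$C$ that have a neighbor in~$C$. The {\em components} of~$C$
are those of the subgraph induced on it.

\subsection{Axioms for Comb-Bounded Programs}\label{sec:suff}

Let $r=2k$. Given a state and an assignment of objects to $\partial C$, let
$\#C$ be the number of extensions of that assignment to~$C$ that make true all
extensional atoms of the derivation containing a variable from~$C$. Clearly
\begin{equation}\label{prod}
\#C=\prod_{E\text{ a component of }C}\#E,
\end{equation}
and, for any $v\in C$,
\begin{equation}\label{sum}
\#C=\sum_v\varepsilon_v\cdot\#(C\setminus\{v\}),
\end{equation}
where $\varepsilon_v$ is the product of the truth values of the extensional
atoms that contain~$v$ and no other member of~$C$.

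Our auxiliary fluent will store $\#C$ for sets with $|\partial C|\le r$. The
{\em rank} of a connected set~$E$ measures how many nested sums are needed to
express $\#E$ by these numbers. It is~0 if $|\partial E|\le r$. Otherwise it is
the least $d+1$ such that $d\ge0$ and, for some $v\in E$, all components of
$E\setminus\{v\}$ have rank at most~$d$. By induction on $|Y|$ we get the
following property.
\begin{enumerate}
\item[(R)] If all components of $E\setminus Y$ have rank at most $d$, then $E$
has rank at most $|Y|+d$.
\end{enumerate}

The next lemma is a standard argument about tree decompositions; see, for
instance, \cite{fom12}. The lemma after it is close to the theorem of Hodor
{\em et al.} \cite{hod24} on graphs without long rooted path minors.

\begin{lemma}\label{lem:lca}
The rank of a connected set $E$ is at most $2k|\partial E|$.
\end{lemma}

\noindent{\bf Proof.} For every member of $\partial E$, mark a node containing
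it, and close the set of marked nodes under least common ancestors. At most
$2|\partial E|$ nodes are marked, and every maximal connected set of unmarked
nodes is adjacent to at most two marked nodes. Let $Y$ be the set of variables
of the marked nodes, and let $E'$ be a component of $E\setminus Y$. Its
variables occur within one such set of unmarked nodes. Every member of
$\partial E'$ occurs in that set and belongs to~$Y$, so it occurs in one of the
adjacent marked nodes. Hence $|\partial E'|\le2k$, and (R) applies with $d=0$.
\qed

\begin{lemma}\label{lem:rank}
For a comb-bounded program there is a number $d$ with the following property.
In any derivation, if $|\partial C|\le r$ and $X$ is the set of variables of a
set $\B$ of basic atoms, then every component of $C\setminus X$ has rank at
most~$d$.
\end{lemma}

\noindent{\bf Proof.} Assume that there are no combs with $n$ teeth, where
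$n\ge1$, and let $e=r+n^2+n$. Say that a connected set~$E$ disjoint from~$X$ has
{\em order~$i$} if $|\partial E\setminus X|\le r+in$ and, in case $i>0$, some
comb relative to~$\B$ with $i$ teeth is disjoint from~$E$ and has an end of its
spine adjacent to~$E$. The components of $C\setminus X$ have order~0, and no
set has order~$n$. We show by downward induction on~$i$ that a set~$E$ of
order~$i$ has rank at most $(n-i)n+2ke$.

Let $i<n$. If $|\partial E\cap X|<n$ then $|\partial E|\le e$, and
Lemma~\ref{lem:lca} applies. Otherwise some $z\in\partial E\cap X$ is not a tip
of the comb. Choose a path~$P$ in~$E$ that leads from a neighbor of the end of
the spine (from any vertex, if $i=0$) to a neighbor of~$z$. The subgraph
induced on $E\cup X$ does not contain $n$ disjoint paths from $P$ to~$X$,
because they would give a comb with the spine~$P$. By Menger's theorem, some
set~$Y$ with $|Y|<n$ meets all paths from $P$ to~$X$ in that subgraph.

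Consider a component $E'$ of $E\setminus Y$. We have
$|\partial E'\setminus X|\le r+(i+1)n$. If $E'$ meets~$P$, then
$\partial E'\cap X\subseteq Y$, so that $|\partial E'|\le e$ and the rank
of~$E'$ is at most $2ke$. If not, take a shortest path $P'$ in~$E$ from $P$
to~$E'$, and let $u$ be its first vertex. Extend the spine along $P$ up to~$u$,
and then along~$P'$ up to the last vertex before~$E'$. The rest of~$P$, starting
at~$u$ and followed by~$z$, is a new tooth. Thus $E'$ has order $i+1$. The claim
now follows from the induction hypothesis and~(R). \qed

\medskip
A {\em piece} is a triple $(D,C,\bv)$, where $D$ is a derivation, $C$ is a set
of its variables that do not occur in the goal, and $\bv$ is a list of at
most~$r$ distinct variables outside~$C$ that includes $\partial C$. Fix a
computable coding of finite syntactic objects by integers. Our only auxiliary
fluent is $\i{count}(x_1,\dots,x_r,\nu)$. If $\nu$ is the code of a piece, then
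its intended value is $\#C$ under the assignment $v_i\mapsto x_i$; otherwise it
is~0. These values are invariant under automorphisms, and we take them as the
initial values. We need to express the intended values after an action by the
values before it.

After an action on $b(\by)$, the truth value of an atom $b({\bf u})$ is
$$b({\bf u})+\delta\cdot[{\bf u}=\by],$$
where $\delta$ is $1-b(\by)$ for an addition and $-b(\by)$ for a deletion.
Substitute this expression in the definition of $\#C$ as a sum of products, and
multiply out. The new value of $\#C$ is
\begin{equation}\label{upd}
\sum_{\B}\delta^{|\B|}\cdot\varepsilon_{\B}\cdot\#(C\setminus X).
\end{equation}
Here $\B$ ranges over sets of atoms with the predicate~$b$ that contain a
variable from~$C$, and $X$ is the set of variables of~$\B$. Every variable in
$C\cap X$ is assigned the member of~$\by$ that corresponds to its first
occurrence in~$\B$. The factor $\varepsilon_{\B}$ is the truth value of the
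following condition: all atoms in~$\B$ get the arguments~$\by$, and all other
extensional atoms that meet $C$ but not $C\setminus X$ are true.

We check that (\ref{upd}) is expressed by one term for all pieces. For all
$e\ge0$ and $l\ge1$ there is a term $t_{e,l}(w_1,\dots,w_l,\nu)$ whose value is
$\#E$ whenever $\nu$ codes a derivation, a connected set~$E$ of rank at most~$e$
without goal variables, and a map from $\partial E$ to $\{w_1,\dots,w_l\}$.
Indeed, only finitely many atoms and $r$-tuples can be formed from a given
finite list of variables, so a term can select among them by computable
functions of~$\nu$. If the rank is~0, the term selects a value of \i{count}.
Otherwise it applies~(\ref{sum}) to a vertex that witnesses the rank, with the
summation variable $w_{l+1}$, and then applies~(\ref{prod}), as a finite product
of values of $t_{e-1,l+1}$. By Lemma~\ref{lem:rank}, the last factor
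in~(\ref{upd}) is a finite product of values of $t_{d,l}$, where $l$ is the
length of $x_1,\dots,x_r,\by$. The factor $\varepsilon_\B$ is a selection from
the atoms and equalities over these variables, and the sum over~$\B$ is a finite
sum over codes. This gives the axiom for \i{count}.

By Proposition~\ref{prop:der}, $p(\bx)$ is true iff there is a derivation with
the goal $p(\bx)$ such that its extensional atoms over~$\bx$ are true and
$\#C>0$, where $C$ consists of all its variables other than~$\bx$. This is
expressed by an existential quantifier over codes. To get the axiom for~$p$,
replace \i{count} and~$b$ in that expression by the terms for their new values.

\subsection{First-Order Axioms for Additions}\label{sec:fo}

Let $\Pi$ be privately guarded. The {\em trace} of a derivation is the set
consisting of its goal and its extensional atoms.

\begin{lemma}\label{lem:mso}
The traces of the derivations of $\Pi$ are characterized by a monadic
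second-order sentence, which can be computed from~$\Pi$.
\end{lemma}

\noindent{\bf Proof.} The nodes of a derivation correspond to the guard atoms
in its trace, and each node is determined by its guard. The sentence says that
there is exactly one derived atom, that every guard atom determines an instance
of its rule, and that the extensional atoms are exactly those in the bodies of
these instances. It says further that the instances can be arranged in a tree
that satisfies the four conditions of Section~\ref{sec:comb} and has the derived
atom as its goal. The third condition is first-order, and the fourth is the
acyclicity of a first-order definable relation on guard atoms. Since heads are
distinct, the tree can be described by one set for each body position, namely
the set of nodes whose atom at that position is the head of a child. The first
two conditions are then monadic second-order. \qed

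\medskip
Assume now that $\Pi$ is comb-bounded. A {\em fragment} is a finite set of
extensional atoms together with a list $\bv$ of at most $r$ distinct variables,
such that every atom has a variable outside~$\bv$. We identify fragments that
differ by renaming. A fragment {\em holds} at a tuple~$\ba$ of objects if the
assignment $\bv\mapsto\ba$ can be extended so that all its atoms are true. The
fragment of a piece $(D,C,\bv)$ consists of the extensional atoms that meet~$C$;
it holds iff $\#C>0$.

Two fragments with the same list $\bv$ are {\em interchangeable} if, for every
finite set~$F$ of atoms that shares with them no variables other than~$\bv$,
adding one of them to~$F$ gives a trace iff adding the other does. By
Lemma~\ref{lem:mso} and Fact~2, this relation has finitely many classes. Two
properties follow directly from its definition. First, a fragment that is
interchangeable with the fragment of a piece is itself the fragment of a piece.
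Second, replacing a smaller piece inside a piece by an interchangeable fragment
does not change the class of the larger fragment.

For every class $\tau$ that contains the fragment of a piece, introduce an
auxiliary predicate $P_\tau(\bx)$, with the intended meaning that some member
of~$\tau$ holds at~$\bx$. This meaning is invariant under automorphisms.

After $\i{add}_b(\by)$, the atom $b({\bf u})$ has the value
$b({\bf u})\lor{\bf u}=\by$. So the fragment of a piece holds after this action
iff, for some $\B$ as in~(\ref{upd}), the variables in~$C$ can be assigned
objects so that the atoms in~$\B$ get the arguments~$\by$ and the other atoms of
the fragment are true before the action. Expand this condition as in
Section~\ref{sec:suff}, reading sums over objects as existential quantifiers
and products as conjunctions. The result is a formula of quantifier depth at
most~$d$, built by $\land$ and $\exists$ from extensional atoms, equalities, and
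conditions $\#E>0$. The sets~$E$ are pairwise disjoint and nonadjacent subsets
of~$C$ of rank~0. Replace every condition $\#E>0$ by the auxiliary predicate for
the class of its fragment, and call the resulting formula~$\psi$.

We define $P'_\tau(\bx)$ as the disjunction of the formulas~$\psi$ over all
pieces with fragments in~$\tau$ and all~$\B$. The signature is finite and the
quantifier depth is bounded, so this disjunction is finite up to equivalence.
If a member of~$\tau$ holds after the action, then one of the disjuncts is true,
by the first property. Conversely, if $\psi$ is true, then the fragments of the
sets~$E$ can be replaced by interchangeable ones so that the resulting fragment
holds after the action. By the second property it belongs to~$\tau$.

Finally, $p(\bx)$ is equivalent to the disjunction, over all derivations with
the goal $p(\bx)$, of the conjunction of the extensional atoms over~$\bx$ with
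$P_\tau(\bx)$, where $\tau$ is the class of the remaining extensional atoms.
This follows from Proposition~\ref{prop:der} and the definition of
interchangeability. There are finitely many distinct disjuncts, and
substituting the new values of $P_\tau$ and~$b$ gives the axiom for~$p$.

\subsection{Programs with Large Combs}\label{sec:nec}

Let $\Pi$ be privately guarded and not comb-bounded. We will fold a large comb
so that a few actions control all its teeth, and use parity gadgets in the
style of Cai, F\"urer and Immerman \cite{cfi92} to hide the outcome of these
actions from the auxiliary fluents. Folding identifies atoms and could create
unintended ways to derive the goal. So we begin by selecting a comb for which
this can be controlled.

Because of the guards, all variables of a node are pairwise adjacent. Suppose
that we are given a derivation, a set $K$ of its variables, and a comb with the
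core~$H$ and the tips $z_1,\dots,z_N$, numbered along the spine. Suppose also
that for each~$i$ we are given a basic atom~$B_i$ containing~$z_i$. We use the
following notation.
\begin{itemize}
\item $W_i$ is the set of variables of~$B_i$ that are not in~$K$.
\item A {\em port of tooth~$i$} is a derived atom of the derivation that has all
its variables in $W_i\cup K$ and at least one in~$W_i$.
\item $Q_i$ is the smallest set of atoms that contains~$B_i$ and has the
following property: if the head of a node contains~$z_i$ and its body contains a
member of~$Q_i$, then its head belongs to~$Q_i$.
\end{itemize}

\begin{lemma}\label{lem:reg}
For every $N\ge2$ these data can be chosen so that $K$ includes the variables
of the goal, the spine runs from the first tooth to the last, and
\begin{enumerate}
\item[(C1)] $z_i\in W_i$, and $H$ is disjoint from $K$ and from all $W_i$;
\item[(C2)] the sets $(W_i\cup\partial W_i)\setminus K$ are pairwise disjoint;
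\item[(C3)] no variable from $H$ occurs in the subtree of a node whose head is a
port;
\item[(C4)] there are bijections $\mu_i:W_i\to W_1$ which, extended by the
identity on~$K$, map $z_i$ to~$z_1$, $B_i$ to~$B_1$, and the ports of tooth~$i$
that belong to~$Q_i$ onto the ports of tooth~$1$ that belong to~$Q_1$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Start with a sufficiently large comb relative to
some~$\B$. Apply Fact~1 to its tips, and keep only the teeth with the selected
tips. Add the variables of the goal to~$K$, so that $|K|\le k'+k$. Discard the
teeth that meet~$K$, and keep the component of the spine minus~$K$ that carries
the most teeth. The number of remaining teeth can be made as large as we wish.
For each of them choose $B_i\in\B$ containing its tip. Then (C1) holds. So does
(C2), because the $i$-th set lies within distance~2 of~$z_i$ in the graph
minus~$K$.

We claim that the ports violating (C3) all belong to one tooth. Call a variable
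{\em inner} for a head~$A$ if it is introduced in the subtree of the node with
that head. Inner variables do not occur in~$A$. Every variable that occurs in
the subtree, and in particular every neighbor of an inner variable, is inner or
occurs in~$A$. Hence a connected set of variables that meets the subtree and
avoids~$A$ consists of inner variables. Now suppose that ports $A$ and $A'$ of
different teeth $i$ and~$i'$ violate (C3). Then $H$ is inner for both, so their
subtrees are nested; let that of $A'$ be contained in that of~$A$. The connected
set $H\cup W_i$ avoids~$A'$. It is therefore inner for~$A'$, and hence for~$A$.
This is impossible, since $A$ contains a variable from~$W_i$. Thus (C3) holds
after at most one tooth is discarded.

Up to renaming the members of $W_i$, the number of possibilities for $z_i$,
$B_i$ and the set of ports in~$Q_i$ is bounded in terms of~$\Pi$. Keep $N$ teeth
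for which they are the same, and trim the spine. \qed

\medskip
Assume, to get a contradiction, that $\Pi$ has a system of successor state
axioms for additions. Choose $m$ so that all predicates and auxiliary fluents
have fewer than $m$ object arguments. By substituting the axioms into each
other we obtain, for every derived~$p$ and basic~$b$, a term
$$t_{p,b}(\bx,\by_1,\dots,\by_m)$$
that expresses the value of $p(\bx)$ after the actions
$\i{add}_b(\by_1),\dots,\i{add}_b(\by_m)$ by the initial values. Let $q$ be the
greatest depth of these terms, and apply Lemma~\ref{lem:reg} with $N=2^qm+1$.
Denote the resulting derivation by~$D$. Let $j(i)$ be the member of
$\{1,\dots,m\}$ that is congruent to~$i$ modulo~$m$.

We define a state~$S$. Its objects are the {\em copies} of the variables of~$D$,
which are as follows.
\begin{itemize}
\item The copies of $v\in H$ are the pairs $(v,\beta)$, where $\beta$ assigns
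bits with an even sum to the edges of the comb incident with~$v$.
\item The copies of $z_i$ are the pairs $(j(i),c)$ with $c\in\{0,1\}^N$. We call
them the {\em switches of class $j(i)$}. As a copy of~$z_i$, such a switch
assigns the bit~$c_i$ to the last edge of tooth~$i$.
\item A variable $v\in W_i\setminus\{z_i\}$ has the single copy
$(j(i),\mu_i(v))$.
\item Any other variable is its own single copy.
\end{itemize}
Different variables have a common copy only if they are corresponding members
of sets $W_i$, $W_{i'}$ with $j(i)=j(i')$. A {\em lift} of an atom or of a node
is obtained by substituting for each variable one of its copies. It is
{\em coherent} if, for every edge of the comb with both ends among these
variables, the two copies assign the same bit to that edge. The extensional
atoms true in~$S$ are the coherent lifts of the extensional atoms of~$D$ other
than $B_1,\dots,B_N$.

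\begin{lemma}\label{lem:merge}
If different atoms $A$, $A'$ of $D$ have a common lift, then there are
$i\ne i'$ with $j(i)=j(i')$ such that the variables of~$A$ meet $W_i$ and lie in
$W_i\cup K$, the variables of~$A'$ meet $W_{i'}$ and lie in $W_{i'}\cup K$, and
$\mu_i(A)=\mu_{i'}(A')$.
\end{lemma}

\noindent{\bf Proof.} At a position where the atoms differ, they have
corresponding members of some $W_i$ and $W_{i'}$, where $i\ne i'$ and
$j(i)=j(i')$. Suppose that $A$ has a variable $u\notin W_i\cup K$. Then
$u\in\partial W_i$, and by (C2) it belongs to none of $W_1,\dots,W_N$. So $A'$
has $u$ at the same position, and $u\in\partial W_{i'}$, contrary to (C2). The
argument for~$A'$ is symmetric. The last assertion follows by comparing the
atoms position by position. \qed

\medskip
In particular, $B_i$ shares lifts only with the atoms $B_{i'}$ of the same
class, so that no lift of~$B_i$ is true in~$S$. Denote by $B(j,c)$ the lift that
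contains the switch $(j,c)$; it is the same for all $B_i$ with $j(i)=j$. For a
tuple $\bc=(c^1,\dots,c^m)$ of bit vectors, let $S_\bc$ be the state obtained
from~$S$ by adding the $m$ atoms $B(j,c^j)$. Note that the goal of~$D$ is its
own only lift.

\begin{lemma}\label{lem:par}
The goal of $D$ is true in $S_\bc$ iff $\sum_{i=1}^Nc^{j(i)}_i$ is even.
\end{lemma}

\noindent{\bf Proof.} Assume that the sum is even. Give all edges of tooth~$i$
the bit $c_i^{j(i)}$, and give each edge of the spine the sum modulo~2 of the
bits of the teeth before it. These bits determine a copy of every variable
in~$H$. Together with the copies $(j(i),c^{j(i)})$ of the tips, they make all
extensional atoms of~$D$ true. By Proposition~\ref{prop:der}, the goal is true.

For the converse, note that every true derived atom is the head of a coherent
lift of a node of~$D$ whose body atoms are true and have smaller stages. Indeed,
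the guard of the rule application that first produces this atom is a coherent
lift of an atom of~$D$. Since guards are private, that atom is the guard of an
instance of the same rule, and it contains all variables of that instance.

We first prove, for all $i$ simultaneously, that
\begin{equation}\label{on}
\text{in every true lift of an atom from $Q_i$, the copy of $z_i$ is
$(j(i),c^{j(i)})$.}
\end{equation}
We use induction on the stage of the lift. For $B_i$, the claim holds by the
definition of~$S_\bc$. A true lift of a derived atom $A\in Q_i$ is the head of a
lift of some node~$R$, as above. Let $A'$ be the head of~$R$. If $A'=A$, put
$i'=i$; otherwise take $i'$ from Lemma~\ref{lem:merge}. In both cases, in view
of (C4), $A'$ belongs to $Q_{i'}$, $j(i')=j(i)$, and $z_{i'}$ occupies in~$A'$
the positions that $z_i$ occupies in~$A$. Since $R$ is the only node with the
head~$A'$, its body contains a member of~$Q_{i'}$. The induction hypothesis,
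applied to the lift of that member, gives~(\ref{on}).

Assume now that the goal is true. Let $T$ be the tree obtained from~$D$ by
removing the subtrees of all nodes whose heads are ports. It contains the root.
We choose a copy $h(v)$ of every variable of~$T$ so that, for each node~$R$
of~$T$, the lift $h(R)$ is coherent and has a true body. We proceed from the root
down. When we come to a node~$R$ with the head~$A$, the atom $h(A)$ is already
defined and true. It is the head of a coherent lift, with a true body, of some
node. Since $A$ is not a port, Lemma~\ref{lem:merge} shows that this node
is~$R$. We use this lift to define $h$ on the variables introduced at~$R$.

Every edge of the comb has an end in~$H$. By (C3), its two ends occur together
in a node of~$T$, so their copies assign the same bit to it. Adding up the
parity conditions at all vertices of~$H$, we see that the bits on the last edges
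of the teeth have an even sum. It remains to check that
$h(z_i)=(j(i),c^{j(i)})$. By~(\ref{on}), it is enough to find a member of~$Q_i$
in the body of a node of~$T$. Let $R$ be a node containing~$B_i$. If it belongs
to~$T$, we are done. Otherwise let $R'$ be the first node outside~$T$ on the
branch leading to~$R$. The variable~$z_i$ occurs both in~$R$ and in~$T$, so it
occurs in the heads of all nodes from~$R'$ to~$R$. Hence the head of~$R'$
belongs to~$Q_i$, and it occurs in the body of the parent of~$R'$, which is
in~$T$. \qed

\medskip
Next we show that terms of depth $q$ cannot detect this parity. A variable
from~$H$, and each of its copies, has {\em level}~$i$ if it lies on tooth~$i$ or
on the spine strictly between teeth $i$ and $i+1$. Other objects have no level.

For $2\le i\le N$, let $\sigma_i$ be the following permutation of the objects.
In the copies of variables from~$H$, it flips the bits of the edges on the path
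from $z_1$ to~$z_i$ in the comb. It also flips coordinate~1 in the switches of
class~1 and coordinate~$i$ in the switches of class $j(i)$. Other objects are
fixed. Every vertex of~$H$ is incident with zero or two edges of the path, so
that $\sigma_i$ permutes the copies of each variable. The bit of an edge is
flipped at both ends or at neither, so that coherence is preserved. Hence
$\sigma_i$ is an automorphism of~$S$.

For $1\le s\le N$, let $\theta_s$ be the permutation that acts as $\sigma_N$ on
the objects of level at most~$s$, flips coordinate~1 in the switches of class~1,
and fixes everything else. If $i>s$, then $\theta_s$ and $\sigma_i$ agree on all
objects except those with levels in the interval $(s,i]$ and the switches of
class~$j(i)$. The proof of the next lemma amounts to a strategy in Hella's
bijective game \cite{hel96}.

\begin{lemma}\label{lem:loc}
Let $t$ be a term of depth at most~$e$, let $s\ge1$ and $s+2^em\le N$, and let
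$\ba$ be a tuple of objects none of which has its level in $(s,s+2^em]$. In the
state~$S$, with the initial values of the auxiliary fluents,
$t(\ba)=t(\theta_s\ba)$ for all values of the integer variables.
\end{lemma}

\noindent{\bf Proof.} We use induction on~$t$. The cases of integer variables,
equalities, functions~$\phi$ and functionals~$\Phi$ are immediate.

Let $t$ be $f(\bx,\bt)$. The values of $\bt$ agree by the induction hypothesis.
Since $f$ has fewer than $m$ object arguments, there is $i\in(s,s+m]$ such that
none of them is a switch of class $j(i)$. On these arguments $\theta_s$ agrees
with the automorphism~$\sigma_i$, under which $f$ is invariant.

Let $t$ be $\sum_xu$, and put $s'=s+2^{e-1}m$. For every object~$a$,
$$u(\ba,a)=u(\theta_s\ba,\theta_{s'}a).$$
If the level of $a$ is greater than~$s'$, this is the induction hypothesis
for~$s$, because $\theta_sa=\theta_{s'}a$. Otherwise it is the induction
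hypothesis for~$s'$, because $\theta_{s'}\ba=\theta_s\ba$. Since $\theta_{s'}$ is
a permutation, summing over~$a$ completes the proof. \qed

\medskip
Let $p$ be the predicate of the goal and $b$ the predicate of~$B_1$. Let $\ba$
list the arguments of the goal and of $B(1,0),\dots,B(m,0)$, where $0$ is the
zero vector. None of these objects has a level, so Lemma~\ref{lem:loc}, with
$s=1$ and $e=q$, gives
$$t_{p,b}(\ba)=t_{p,b}(\theta_1\ba).$$
The only effect of $\theta_1$ on $\ba$ is to flip coordinate~1 of the switch of
class~1. By Lemma~\ref{lem:par}, the left-hand side is~1 and the right-hand side
is~0. This contradiction shows that (d) implies~(a).

\subsection{Decidability and Undecidability}\label{sec:dec}

An edge of the graph of a derivation is given by an extensional atom and a pair
of argument positions. So a set of edges can be represented by a fixed number
of sets of atoms. By Lemma~\ref{lem:mso}, for a privately guarded program we can
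write a monadic second-order formula saying that a hypergraph is the trace of a
derivation and $Z$ is the set of tips of a comb in it. The formula quantifies
over~$\B$, the spine, and the union of the teeth, and says that every component
of that union is a path with the required ends. Traces have treewidth less
than~$k$, so comb-boundedness is decidable by Fact~3. This completes the proof
of the main theorem.

\medskip\noindent{\bf Proof of Proposition~\ref{prop:und}.} We adapt the method
that Gaifman {\em et al.} \cite{gai93} used for the boundedness problem. Given a
two-counter machine~$M$, extend~(\ref{shared}) by a derived predicate $c_l(u,v)$
for each instruction~$l$, and by the rules
$$c_{\rm start}(u,v)\ar\i{source}(u)\land\i{source}(v),\qquad
\i{live}(x)\ar c_{\rm halt}(u,v).$$
A transition from $l$ to $l'$ that increments the first counter, decrements it,
or finds it equal to zero is represented, respectively, by
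$$
\begin{array}{l}
c_{l'}(w,v)\ar c_l(u,v)\land\i{wire}(u,s,w),\\
c_{l'}(w,v)\ar c_l(u,v)\land\i{wire}(w,s,u),\\
c_{l'}(u,v)\ar c_l(u,v)\land\i{source}(u).
\end{array}
$$
The second counter is treated in the same way.

Suppose that $M$ halts when started with zero counters, and that the counters
never exceed~$L$, where $L\ge1$. In a state that has a walk of $L$ wires from a
source, the computation can be simulated along that walk, and all objects are
live. Hence the recursive rule of~(\ref{shared}) can be replaced by its
nonrecursive unfoldings with fewer than $L$ wires, without changing the derived
predicates. Every derivation of the resulting program has fewer than $L$ basic
atoms. So it is comb-bounded, and successor state axioms exist.

Suppose that $M$ does not halt. Consider the states constructed in
Section~\ref{sec:nec} for program~(\ref{shared}), from a derivation as in
Example~2. Different variables~$x_i$ have no common copies, all sources are
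copies of~$x_0$, and wires lead from copies of $x_{i-1}$ to copies of~$x_i$. If
we read a copy of~$x_i$ as the number~$i$, then every true atom $c_l(u,v)$
describes a configuration reached by~$M$. Thus $c_{\rm halt}$ is empty, and
\i{live} is the same as for~(\ref{shared}). The argument of
Section~\ref{sec:nec} uses the correctness of the axioms only for these states.
With the predicates~$c_l$ counted among the auxiliary fluents, it shows that the
extended program has no system of successor state axioms. \qed

\section{Conclusion}

For privately guarded definite programs over finite states, we have determined
when recursion can be replaced by successor state axioms with symmetric initial
values. The answer depends only on the combs in derivations. For additions it
is the same for first-order axioms as for axioms with arbitrary arithmetic and
aggregates.

Our axioms for deletions use integers, and we do not know whether this can be
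avoided, even for program~(\ref{own}). The negative part of the theorem relies
on the symmetries of the initial state, so it gives no lower bound for the
setting of \cite{pat97}, where that state is empty. It would also be
interesting to extend the criterion to programs with stratified negation.

\begin{thebibliography}{99}

\bibitem{cfi92} Cai, J., F\"urer, M., Immerman, N.: An optimal lower bound on
the number of variables for graph identification. Combinatorica {\bf 12} (1992)
389--410

\bibitem{cou90} Courcelle, B.: The monadic second-order logic of graphs I:
Recognizable sets of finite graphs. Information and Computation {\bf 85} (1990)
12--75

\bibitem{cou12} Courcelle, B., Engelfriet, J.: Graph Structure and Monadic
Second-Order Logic. Cambridge University Press (2012)

\bibitem{dat18} Datta, S., Kulkarni, R., Mukherjee, A., Schwentick, T.,
Zeume, T.: Reachability is in DynFO. Journal of the ACM {\bf 65}(5) (2018)

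\bibitem{den07} Denecker, M., Ternovska, E.: Inductive situation calculus.
Artificial Intelligence {\bf 171} (2007) 332--360

\bibitem{dst95} Dong, G., Su, J., Topor, R.: Nonrecursive incremental
evaluation of Datalog queries. Annals of Mathematics and Artificial
Intelligence {\bf 14} (1995) 187--223

\bibitem{fag94} Fages, F.: Consistency of Clark's completion and existence of
stable models. Journal of Methods of Logic in Computer Science {\bf 1} (1994)
51--60

\bibitem{fan22} Fandinno, J., Lifschitz, V., Temple, N.: Locally tight
programs. arXiv:2204.10789

\bibitem{fom12} Fomin, F., Lokshtanov, D., Misra, N., Saurabh, S.: Planar
$\mathcal F$-deletion: Approximation, kernelization and optimal FPT algorithms.
In: Proceedings of FOCS (2012)

\bibitem{gai93} Gaifman, H., Mairson, H., Sagiv, Y., Vardi, M.: Undecidable
optimization problems for database logic programs. Journal of the ACM {\bf 40}
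(1993) 683--713

\bibitem{gra12} Gr\"adel, E., Siebertz, S.: Dynamic definability. In:
Proceedings of ICDT (2012)

\bibitem{hel96} Hella, L.: Logical hierarchies in PTIME. Information and
Computation {\bf 129} (1996) 1--19

\bibitem{hes03} Hesse, W.: The dynamic complexity of transitive closure is in
DynTC$^0$. Theoretical Computer Science {\bf 296} (2003) 473--485

\bibitem{hod24} Hodor, J., La, H., Micek, P., Rambaud, C.: Quickly excluding an
apex-forest. Preprint (2024)

\bibitem{lib97} Libkin, L., Wong, L.: Incremental recomputation of recursive
queries with nested sets and aggregate functions. In: Proceedings of DBPL
(1997)

\bibitem{ly13} Lifschitz, V., Yang, F.: Lloyd-Topor completion and general
stable models. arXiv:1301.1394 (2013)

\bibitem{lin95} Lin, F.: Embracing causality in specifying the indirect effects
of actions. In: Proceedings of IJCAI (1995)

\bibitem{mci00} McIlraith, S.: Integrating actions and state constraints: A
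closed-form solution to the ramification problem (sometimes). Artificial
Intelligence {\bf 116} (2000) 87--121

\bibitem{nes10} Ne\v set\v ril, J., Ossona de Mendez, P.: First order properties
on nowhere dense structures. Journal of Symbolic Logic {\bf 75} (2010) 868--887

\bibitem{pat97} Patnaik, S., Immerman, N.: Dyn-FO: A parallel, dynamic
complexity class. Journal of Computer and System Sciences {\bf 55} (1997)
199--209

\bibitem{rei91} Reiter, R.: The frame problem in the situation calculus: A
simple solution (sometimes) and a completeness result for goal regression. In:
Artificial Intelligence and Mathematical Theory of Computation. Academic Press
(1991) 359--380

\bibitem{ull88} Ullman, J., Van Gelder, A.: Parallel complexity of logical query
programs. Algorithmica {\bf 3} (1988) 5--42

\bibitem{zeu15} Zeume, T., Schwentick, T.: On the quantifier-free dynamic
complexity of reachability. Information and Computation {\bf 240} (2015)
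108--129

\end{thebibliography}
\end{document}
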